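# Multirate Multicast Service Provisioning with Aware Users: Obviously Strategyproof Price Splitting Along Multicast Trees

Claude

*Autonomous unpublished manuscript*

**Key words** Multirate Multicast, Price Splitting, Free Riding, Obvious Strategyproofness, Clock Auctions

**Abstract** Market mechanisms for multirate multicast assume that users take prices as given, although a user who knows that links are shared has a reason to free ride. We construct a randomized mechanism in which price taking is an obviously dominant strategy, for arbitrary fixed multicast trees and private nondecreasing concave utilities that vanish at zero. No prior on the utilities is used. With continuous rates, its expected welfare is a universal constant fraction of the optimum whenever some optimal allocation gives each group at most a $1/(4\ln 2N)$ share of every link it shares with other groups, where $N$ is the number of such links. Without this condition the fraction is $\Omega(1/\ln 2N)$. Neither bound depends on the number of users or on the shape of the trees. The main ingredient is a rule that regroups users along a tree as others drop out, and whose total burden on any subtree is proportional to that subtree's price. The mechanism does not recover the link prices from the users, and its constants are very large.

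## 1 Introduction

In multirate multicast a link carries one copy of a stream, at the highest rate needed downstream. Stoenescu, Liu and Teneketzis [18, 19] showed how a market can maximize the sum of the users' utilities in such a network. An auctioneer prices the links, and a service provider splits each link price among the users behind it. They justify price taking by assuming that users do not know how the service is delivered. They also point out that users who do know will try to leave the cost of common links to others. We ask how much welfare can be kept when price taking must be optimal for users who know everything about the mechanism.

Three established approaches address strategic users. Nash implementation [11, 12, 17] gives an optimal allocation, but only at an equilibrium that the users must reach. The marginal cost mechanism [8, 15] is optimal in dominant strategies, but two users can defeat it. If each values a link of price 1 at 0.1 and both report 1, both are served for free. Shapley cost sharing [8, 15] resists coalitions, and its loss grows logarithmically with the number $n$ of users [16]. A logarithmic loss is unavoidable for strategyproof mechanisms that recover the cost [5]. It also appears when groups bid against each other and split the bill [3].

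The mechanisms closest to a price adjustment process are clock auctions [14], in which price taking is *obviously dominant* [13]. Deterministic prior-free clock auctions lose a factor $O(\log n)$ [4], and nearly that much already with two groups [7]. Several service levels are studied in [10]. Randomization gives $O(\log\log k)$ when there are $k$ maximal feasible sets [9]. The recent paper [20] proves a lower bound of $\Omega(\log n/\log\log n)$ for general downward-closed constraints, even with a known prior. It also designs randomized clock auctions for disjoint maximal feasible sets. In our setting that is one link of unit capacity and one rate, and we claim nothing new for that case.

We show that the dependence on the number of users disappears for multirate multicast. Our mechanism has the two levels of [18].

* **Lower level (Theorem 1).** For any tree and any link prices, the expected utility delivered is at least a constant fraction of the expected price of the capacity used. It is also at least the utility of any other allocation, minus a constant times that allocation's price.
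* **Upper level (Theorem 2 and Corollary 1).** With continuous rates, the mechanism obtains a constant fraction of the optimal welfare on every network in which the groups' optimal rates are small relative to the shared links. On all other networks it loses a factor logarithmic in the number of shared links.

To our knowledge these are the first guarantees of this kind for multicast trees. The condition of small rates is the usual reason for treating link prices as given. It does not weaken the incentive to free ride, because a group with a small rate can have any number of users.

The difficulty is to decide which users should answer for a link together. If users are priced one at a time, each departure raises the prices of the others, and the losses add up to a harmonic sum. If they are treated in large groups, valuable users are lost together with expensive branches that happen to be near them. Section 3.2 gives a grouping rule that avoids both effects.

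The result has three limitations. Link prices serve only to ration capacity, and the payments need not add up to them. Users whose outcome is already final are asked to report their utilities, and they are indifferent about what they report. Finally, the constants are far too large for practical use.

Section 2 states the model. Section 3 develops the two building blocks. Section 4 describes the mechanism and states the theorems, and Section 5 concludes. The theorems are proved in Appendices A and B.

## 2 The Multicast Problem with Aware Users

### 2.1 The model, terminology and notation

The network has a finite set $L$ of links with capacities $c_l>0$, and a finite set $M$ of multicast groups. Each group has a source, a tree and finitely many users. Each user belongs to one group. We write $R_{l,m}$ for the users of group $m$ downstream of link $l$. A link is *shared* if at least two groups use it, and $N\ge1$ is the number of shared links.

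We first work with finitely many rates $0=s_0<s_1<\dots<s_K$. The increment from $s_{k-1}$ to $s_k$ is called *layer $k$*. An allocation $x=(x_r)$ is *admissible* if it uses only these rates. Continuous rates are treated in Corollary 1.

### 2.2 The optimization problem

**Assumption 1** *Each utility $U_r$ is concave and nondecreasing, with $U_r(0)=0$, and is known only to user $r$. A user's payoff is her utility minus her payment.*

**Assumption 2** *The trees and capacities are fixed and known to the network.*

The objective is

$$\max_{x\ge 0}\ W(x)\triangleq\sum_r U_r(x_r)\qquad\textbf{Max 1}$$

subject to

$$\sum_{m\in M}\max_{r\in R_{l,m}}x_r\le c_l\qquad\forall\, l\in L.\tag{2.1}$$

The *value* of user $r$ for layer $k$ is

$$v_r(k)\triangleq\frac{U_r(s_k)-U_r(s_{k-1})}{s_k-s_{k-1}}.$$

It is nonnegative and nonincreasing in $k$.

A mechanism makes offers to users and asks some users for reports. A user is *price taking* if she accepts exactly the offers whose price does not exceed her value, and reports truthfully.

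**Definition 1** (Li [13]) *Price taking is* obviously dominant *if, at any point where another strategy first departs from it, the user's worst possible payoff from continuing to take prices is at least her best possible payoff from departing.*

We require this for every realization of the mechanism's random choices, even if those choices and the whole history are public. It follows that no coalition has a deviation that strictly benefits all its members, since the first member to depart cannot gain. All welfare statements refer to price-taking users, and expectations are over the mechanism's random choices.

## 3 Properties of Polls and Clusters

### 3.1 Polling a set of users

A *poll with target* $\theta>0$ checks whether a set $P$ of users, with values $v_r\ge0$, is worth about $\theta$. For a set $S$ of users, write $v(S)$ for its total value.

The poll uses a random *seed* with the following independent components.

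* One integer $h$, and an integer $g_r$ for each user. Each equals $j\ge1$ with probability $2^{-j}$.
* A *mark* on each user, present with probability $1/16$.

The *quote* of user $r$ is $p_r\triangleq\theta\min\{1,g_r/h\}$. The *score* of a marked user is $p_r$ if $v_r\ge p_r$, and $v_r/60$ otherwise.

**Round 1.** Go through the marked users of $P$ in a fixed order, offering each her quote. Drop those who refuse. Stop as soon as their scores add up to at least $\theta$.

**Round 2.** If the scores never reach $\theta$, offer the price $\theta$ to all remaining users of $P$, and drop those who refuse.

The users who are not dropped form the set $S$ of *survivors*. The poll *fails* if Round 2 takes place and leaves no survivor. Otherwise it *succeeds*.

The *charge* $q_r$ of user $r\in P$ is $\theta$ if Round 2 takes place. Otherwise it is $p_r$ if she received an offer, and $0$ if she did not. Thus $r$ survives exactly when $v_r\ge q_r$.

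**Property 1** Fix the seed and the target. If $P$ shrinks and the values decrease, the charges of the remaining users do not decrease, the set of survivors does not grow, and a failure remains a failure.

*Proof* A user's score is nondecreasing in her value. A marked user receives her quote exactly when the scores of the marked users before her total less than $\theta$. Round 2 takes place exactly when all the scores total less than $\theta$. Both conditions persist under the change, which proves the first two claims. A failure means that Round 2 takes place and all values are below $\theta$, and this also persists. □

**Property 2** $\mathbb E[v(P)-v(S)]\le 2^{12}\theta$.

Thus the damage done by a poll is governed by its target, however valuable the users are.

*Proof* Scale so that $\theta=1$. The users dropped in Round 1, apart from the last, have total value below 60. The last has value below 1. So Round 1 drops less than 61.

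Let $V$ be the total of the values below 1. Round 2 drops at most $V$. A marked user with $v_r<1$ has score at least $v_r/(60h)$. Round 2 therefore requires the total value $X$ of these marked users to be below $60h$.

The variable $X$ is independent of $h$, with mean $V/16$ and variance at most $V/16$. If $V\ge1920h$, Chebyshev's inequality gives $\Pr[X<60h]\le 64/V$. Hence, given $h$, Round 2 drops at most $\max\{64,1920h\}=1920h$ in expectation. Since $\mathbb Eh=2$, the total is at most $3901$. □

**Property 3** $\mathbb E[v(S)]\ge\frac{\theta}{3}\Pr[\text{success}]$.

This must hold even when success is very unlikely. Otherwise a large number of poor groups could fill the network through rare successes.

*Proof* Let $\theta=1$. A user of value at least 1 always survives, so we may assume that all values are below 1. Then every success occurs in Round 1.

Call a success *false* if $v(S)<1/2$. It suffices to show $\Pr[\text{false success}]\le\frac18\Pr[\text{success}]$, because $\frac12\cdot\frac78>\frac13$.

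In a false success the accepted quotes total less than $1/2$, so the dropped users have total value above 30. They also have total value below 61. We may therefore assume $30<v(P)<62$.

Let $j$ be the least number such that the $j$ highest values total at least 2, and call their owners the *top users*. Then $j\ge3$, and the top values total less than 3. The other values are each below $3/j$ and total less than 60.

A false success requires the marked users outside the top to have total value above 27. We use the Chernoff bound in the following form: a sum of independent variables in $[0,w]$ with mean at most $\mu$ exceeds $a>\mu$ with probability at most $(e\mu/a)^{a/w}$. It gives

$$\Pr[\text{false success}]\le\Big(\frac{e\cdot 60/16}{27}\Big)^{9j}\le2^{-9j}.$$

Now consider the event that $h=j$ and that every top user with $jv_r\ge1$ is marked and has $g_r=\lfloor jv_r\rfloor$. Its probability is at least $2^{-j}\,16^{-j}\,2^{-3j}=2^{-8j}$. On this event the scores of the top users total at least $\sum_{\text{top}}\lfloor jv_r\rfloor/j\ge1$, so the poll succeeds. Since $j\ge3$, the claim follows. □

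Combining a sample with a pricing rule is also the idea behind the hedging auction of [4, 9]. Properties 1 and 2 are what allow our polls to be nested along a tree and reused across layers.

### 3.2 Grouping users along a tree

Fix one group and link prices $\lambda_l\ge0$. Regard its tree as a continuum in which link $l$ is a segment of length $\lambda_l$. Links of price zero shrink to points. Let $o$ be the source, and count each point as downstream of itself. For a finite set $S$ of points or users, $T(S)$ is the union of the paths from $o$ to them, and $|T(S)|$ is its length.

A *cluster* is a set of users together with a *location* upstream of all of them and a *size*. Initially each user is a cluster of size 0, located at her receiver node. The *trunk* is the union of the paths from $o$ to the current locations. Define

* $A(z)$, the length of the trunk downstream of $z$;
* $\Theta(z)$, the total size of the clusters located downstream of $z$.

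The clusters are *balanced* if $A(o)\le2\Theta(o)$. They can change in two ways. A cluster may be *deleted* at any time. When the clusters are not balanced, the following *merging step* may be performed.

1. For each point $x$ let $t(x)\triangleq\int_o^x dz/A(z)$, integrating along the path from the source, with $1/0=\infty$.
2. Call a point $y$ *eligible* if $t(y)=1/4$ and $A(y)\ge\Theta(y)$.
3. Choose a set $Y$ of eligible points that maximizes $\sum_{y\in Y}A(y)-|T(Y)|$, breaking ties by a fixed rule.
4. For each $y\in Y$, replace the clusters located downstream of $y$ by their union. The new cluster has location $y$ and size $A(y)+\Theta(y)$. The replaced clusters are its *children*.

Step 3 is the service provider's problem of [18] with a single layer, for fictitious users of values $A(y)$.

**Property 4**

1. In a merging step $Y$ is nonempty. For every $z\in T(Y)$, the step decreases $A(z)$ by at least the length of $T(Y)$ downstream of $z$.
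2. Only finitely many merging steps can occur.
3. If $S$ is the set of users in the current clusters, then $|T(S)|\le A(o)+\Theta(o)$.

*Proof* Along each path of the trunk, $t$ increases continuously and strictly, and it tends to infinity at the tips of the trunk. For finite $\tau$, the points with $t=\tau$ are therefore finite in number and have disjoint downstream parts. Since $dz=A(z)\,dt$, the part of the trunk where $t\le1/4$ has length

$$\int_0^{1/4}\sum_{z:\,t(z)=\tau}A(z)\,d\tau\le \frac{A(o)}4 .$$

So the numbers $A(y)$ with $t(y)=1/4$ total at least $3A(o)/4$. The ineligible points contribute at most $\Theta(o)<A(o)/2$. The eligible points thus contribute more than $A(o)/4$, and the maximum in Step 3 is positive.

For $z\in T(Y)$, removing from $Y$ the points downstream of $z$ cannot improve the objective. Hence their numbers $A(y)$ total at least the length of $T(Y)$ downstream of $z$. That total is the decrease in $A(z)$, which proves Part 1.

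A new cluster has positive size, at least twice that of any child. Also $A(o)+\Theta(o)$ never increases, so sizes are bounded. Each user therefore takes part in finitely many merges, which proves Part 2.

By induction, a cluster's size is at least the length of the subtree joining its location to its users. This gives Part 3. □

The next property is the main step of the paper. It holds for all subtrees at once, although the rule refers to none of them.

**Property 5** Let $T^*=T(S^*)$ for any set $S^*$ of users. In every sequence of deletions and merging steps, the clusters created at points of $T^*$ have total size at most $2^{12}|T^*|$.

*Proof* Define

$$\Psi\triangleq\int_{T^*}\min\{t(x),\tfrac12\}\,dx.$$

No operation increases any $A(z)$. So $\Psi$ never decreases, and $0\le\Psi\le|T^*|/2$.

Consider a merging step in which $Y^*\triangleq Y\cap T^*$ is nonempty, and let $T'\triangleq T(Y^*)\subseteq T^*$. All quantities below are taken before the step. For $z\in T'$, let $\ell(z)$ be the length of $T'$ downstream of $z$. Let $G(z)$ be the sum of $A(y)$ over the points $y\in Y^*$ downstream of $z$. Note that $\ell(z)+G(z)\le A(z)$. Put

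$$I\triangleq\int_{T'}\frac{\ell(z)^2}{A(z)^2}\,dz .$$

We first show that $\Psi$ increases by at least $I$. By Property 4, $A(z)$ decreases by at least $\ell(z)$, so $1/A(z)$ increases by at least $\ell(z)/A(z)^2$. For $x\in T'$, the number $t(x)$ therefore increases by at least

$$D(x)\triangleq\int_o^x\frac{\ell(z)}{A(z)^2}\,dz .$$

Since $D(x)\le t(x)\le1/4$, the same is true of $\min\{t(x),1/2\}$. Exchanging the order of integration gives $\int_{T'}D(x)\,dx=I$.

We next show that $I\ge2^{-12}G(o)$. For every $a>0$,

$$\int_{T'}\Big(\frac{G}{\ell+aG}\Big)^2dz\le\frac{G(o)}a .\tag{3.1}$$

To see this, let $f(\ell,G)\triangleq\ell G/(a(\ell+aG))$. Along an unbranched segment of $T'$, $G$ is constant and the integrand is $\partial f/\partial\ell$. At a branching point, the values of $\ell$ and $G$ on the branches add. The function $f$ is concave and homogeneous of degree one, hence superadditive. Induction from the tips of $T'$ bounds the integral by $f(\ell(o),G(o))\le G(o)/a$.

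Each $y\in Y^*$ has $t(y)=1/4$. Exchanging sum and integral, and then applying the Cauchy–Schwarz and triangle inequalities in $L^2(T')$, we get

$$\frac{G(o)}4=\int_{T'}\frac GA\,dz\le\Big\|\frac G{\ell+aG}\Big\|\,\Big(\Big\|\frac\ell A\Big\|+a\Big\|\frac GA\Big\|\Big).$$

Since $A\ge\ell+G$, inequality (3.1) with $a=1$ gives $\|G/A\|^2\le G(o)$. Taking $a=1/64$ in the last display and using (3.1) again,

$$\frac{G(o)}4\le8\sqrt{G(o)\,I}+\frac{G(o)}8 .$$

Hence $I\ge2^{-12}G(o)$.

By eligibility, the clusters created on $T^*$ in this step have total size at most $2G(o)$. This is at most $2^{13}$ times the increase of $\Psi$. Summing over the steps completes the proof. □

## 4 A Price Splitting Algorithm for Aware Users

Each new cluster is polled with its size as target. Balance and Property 3 will ensure that the survivors justify the links they use. Properties 2 and 5 will ensure that little value is dropped.

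### 4.1 Example of users with one link in common

Suppose that all users of a group lie behind one link of price 1, and that all other prices are zero. At distance $d$ from the source, $A=1-d$ and $t=-\ln(1-d)$. One merging step puts all users into a cluster of size $e^{-1/4}$, and the clusters are then balanced.

The provider polls this cluster for layers $1,2,\dots$, always with the same seed. Values decrease from one layer to the next, so by Property 1 each user faces a nondecreasing marginal price. She keeps the layers below the first one that she refuses.

### 4.2 Description of the lower level

Fix one group and link prices $\lambda$.

**Initiation step.** Make each user a cluster of size 0. Draw an independent sequence of seeds. The $j$-th cluster created by merging uses the $j$-th seed in every layer. Clusters created together are numbered in a fixed order.

For an initial cluster $u=\{r\}$, set $S_u(k)=\{r\}$. Such a cluster never fails. For any other cluster $u$, let $P_u(k)$ be the union of the sets $S_{u'}(k)$ over its children $u'$. Its *poll for layer $k$* is run on $P_u(k)$, with values $v_r(k)$ and target equal to its size $\theta_u$. The survivors form $S_u(k)$. These definitions make sense for every $k$, whenever $u$ is created.

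**Iterative step.** For $k=1,\dots,K$:

1. Run the layer $k$ polls of all current clusters, children first. Delete the current clusters whose polls fail.
2. While the clusters are not balanced, perform a merging step, run the layer $k$ polls of the new clusters, and delete those that fail.
3. Serve layer $k$ to the survivors of the current clusters. Each pays, per unit of rate, the highest of her charges in the layer $k$ polls.

The users take part as follows. In layer $k$, a user is asked about a price only if it is positive and exceeds those she has already accepted in that layer. At her first refusal she *leaves*, keeping her earlier layers at their prices. She then reports her values for layers $k,\dots,K$. The report must be nonnegative, nonincreasing and consistent with her answers in layer $k$. From then on the provider computes her answers and scores from the report.

A user may also have a publicly known maximal rate. Above it her values are set to zero, and she is neither asked nor served.

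The price of an allocation $x$ to group $m$ is $\lambda(x)\triangleq\sum_l\lambda_l\max_{r\in R_{l,m}}x_r$. Let $\gamma\triangleq2^{24}$.

**Theorem 1** *Under Assumptions 1 and 2, for every multicast tree, every finite set of layers and all link prices $\lambda\ge0$, price taking is obviously dominant in the lower level. Payments and the payoffs of price-taking users are nonnegative. The resulting allocation $x$ satisfies*

$$\mathbb E\,W(x)\ge\tfrac19\,\mathbb E\,\lambda(x),\tag{4.1}$$

$$\mathbb E\,W(x)\ge W(x^*)-\gamma\,\lambda(x^*)\tag{4.2}$$

*for every admissible allocation $x^*$ to the group that respects the maximal rates.*

In particular, running the lower level at prices $18\lambda$ gives

$$\mathbb E[W(x)-\lambda(x)]\ge\tfrac12\max_{x^*}\,[W(x^*)-18\gamma\,\lambda(x^*)].$$

The provider thus obtains half the surplus available from unaware users at link prices higher by a constant factor.

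### 4.3 Description of the upper level

The upper level uses standard devices: exponential link prices [2], their normalized form for random arrival orders [1], and a sample combined with an auction for a single winner [6].

Let $\beta\triangleq4\ln 2N$. The maximal rate $b_r$ is the largest admissible rate that is at most $c_l$ on every link of user $r$'s route, and at most $c_l/\beta$ on every shared one. Let $\mathrm{OPT}_\beta$ be the value of **Max 1** over admissible allocations $x\le b$.

With probability $1/2$, hold an ascending auction among all users. Its winner $r$ alone is served, at rate $b_r$. Otherwise proceed as follows.

1. Put each user in a *sample* independently with probability $1/2$. Sampled users receive and pay nothing, and report their utilities. Let $Z$ be the value of $\mathrm{OPT}_\beta$ for the sample alone, divided by $32\gamma$.
2. Order the groups uniformly at random, and take the first $\lceil|M|/2\rceil$ in turn.
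3. Before each group, let $f_l$ be the rate already allocated on shared link $l$. If some $f_l>c_l/2$, stop. Otherwise set
$$w_l=e^{\beta f_l/c_l},\qquad\lambda_l=\frac{Z\,w_l}{c_l\sum_{l'\text{ shared}}w_{l'}}$$
on the shared links, and $\lambda_l=0$ on the others. Run the lower level on the group's unsampled users, with fresh seeds and maximal rates $b$.

**Theorem 2** *Under Assumptions 1 and 2, for every network and every finite set of layers, price taking is obviously dominant in this mechanism. Its allocation always satisfies (2.1), and*

$$\mathbb E\,W(x)\ge2^{-41}\,\mathrm{OPT}_\beta .$$

If $s_K\le c_l/\beta$ on all shared links, then $\mathrm{OPT}_\beta$ is the optimum over all admissible allocations. With indivisible layers, some restriction of this kind is to be expected. Every downward-closed constraint can be written as a one-layer network, with a link of capacity $|C|-1$ for each minimal infeasible set $C$. By [20], no clock auction attains a constant fraction on all such networks.

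**Corollary 1** *Suppose that rates are continuous, and let $\mathrm{OPT}$ be the value of **Max 1**. Let $B\ge1$ be such that, in some optimal allocation, each group uses at most $c_l/B$ of every shared link $l$. With layers chosen from the network alone, the mechanism obtains*

$$\mathbb E\,W(x)\ge2^{-43}\min\Big\{1,\frac B{4\ln2N}\Big\}\,\mathrm{OPT}.$$

The mechanism need not know $B$, and $B=1$ is always valid.

## 5 Conclusion

The assumption that users are unaware of multicast delivery can be removed at a cost in welfare that does not grow with the number of users. For given link prices, the guarantees of Theorem 1 hold with universal constants on every tree. For a whole network with continuous rates, the loss is a universal constant when the groups' optimal rates are small relative to the shared links, and $O(\ln 2N)$ otherwise.

We do not know whether a constant is attainable with continuous rates on all networks. Reducing the constants to a practical size is also open.

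# Appendices

## A Proof of Theorem 1

The algorithm terminates by Property 4. We first relate the layers to each other.

**Lemma 1** *Fix the seeds and the values. For every cluster $u$, $S_u(k+1)\subseteq S_u(k)$, and success in layer $k+1$ implies success in layer $k$. A user served in layer $k+1$ is served in layer $k$, at a unit price that is no higher.*

*Proof* Values are nonincreasing in $k$. Apply Property 1 inductively, from children to parents. This proves the first sentence, and shows that a surviving user's charge in each poll is nondecreasing in $k$.

A user served in layer $k+1$ survives the layer $k+1$ polls of all clusters that have so far contained her. These include all clusters that contained her up to the end of layer $k$, and none of them was deleted. The second sentence follows. □

**Lemma 2** *Price taking is obviously dominant and gives a nonnegative payoff.*

*Proof* Every possible play is the price-taking play for some nonincreasing values. Indeed, give a user who leaves her reported values from that layer on, and a sufficiently large value in earlier layers. Give a user who never leaves a sufficiently large value up to her maximal rate. So Lemma 1 applies to every play.

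Suppose that user $r$ has taken prices so far and is offered $p$ in layer $k$. Let $\pi$ be her payoff from the earlier layers. Refusing gives exactly $\pi$.

If $p\le v_r(k)$, price taking gives at least $\pi$, since she pays for each further layer either zero or a price she accepted in that layer.

If $p>v_r(k)$, accepting gives at most $\pi$. By Lemma 1 every further layer costs at least $p$ per unit, and each is worth at most $v_r(k)$ per unit.

Her report after leaving does not affect her outcome. Finally, each layer adds a nonnegative amount to a price-taking user's payoff. □

For a set $S$ of users, write $v_k(S)\triangleq\sum_{r\in S}v_r(k)$. Every admissible allocation $x$ satisfies

$$W(x)=\sum_k(s_k-s_{k-1})\,v_k(\{r:x_r\ge s_k\}),$$

$$\lambda(x)=\sum_k(s_k-s_{k-1})\,\big|T(\{r:x_r\ge s_k\})\big|.$$

It is therefore enough to prove (4.1) and (4.2) for a single layer $k$. Let $S$ be the set of users served in that layer. Survivors who are above their maximal rate have value zero, so omitting them does not change $v_k(S)$.

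**Lemma 3** $\mathbb E\,v_k(S)\ge\frac19\,\mathbb E\,|T(S)|$.

*Proof* Say that a cluster is *in force* if it is current when layer $k$ is served. Let $u$ be the $j$-th cluster created by merging, and fix all seeds except the $j$-th. The existence of $u$, its size and the set $P_u(k)$ are determined by the earlier seeds.

Take two values of the $j$-th seed for which $u$ succeeds in layer $k$. By Lemma 1 it succeeds in all earlier layers under both. Deletions and merges depend on the polls only through success and failure. The two runs therefore have the same current clusters until $u$ is merged or layer $k$ is served. So $u$ is in force in both runs or in neither.

Thus, given the other seeds, either $u$ is never in force, or it is in force exactly when its layer $k$ poll succeeds. A failed poll has no survivors. In both cases Property 3 gives

$$\mathbb E\big[\mathbf 1\{u\text{ in force}\}\,v_k(S_u(k))\big]\ge\tfrac13\,\mathbb E\big[\mathbf 1\{u\text{ in force}\}\,\theta_u\big].$$

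The clusters in force are disjoint. Summing over $j$ yields $\mathbb E\,v_k(S)\ge\frac13\mathbb E\,\Theta(o)$, with $\Theta(o)$ taken when layer $k$ is served. The clusters are then balanced, so Property 4 gives $|T(S)|\le3\Theta(o)$. □

**Lemma 4** *For every set $S^*$ of users whose maximal rates are at least $s_k$,*

$$\mathbb E\,v_k(S)\ge v_k(S^*)-2^{24}\,|T(S^*)|.$$

*Proof* Let $r\in S^*\setminus S$. She is dropped by some poll in layer $k$ or earlier. By Lemma 1, some cluster $u$ containing her has $r\notin S_u(k)$. For the first such cluster, $r\in P_u(k)\setminus S_u(k)$. The location of $u$ is upstream of $r$, so it lies in $T(S^*)$. Hence

$$v_k(S^*\setminus S)\le\sum_{u\text{ created on }T(S^*)}\big[v_k(P_u(k))-v_k(S_u(k))\big].$$

The existence, location and size of each cluster $u$, and the set $P_u(k)$, are determined by the seeds before its own. By Property 2, the expectation of the right side is at most $2^{12}$ times the expected total size of these clusters. By Property 5, that total never exceeds $2^{12}|T(S^*)|$. □

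Lemma 2 gives the incentive claims, and payments are nonnegative by construction. Summing Lemmas 3 and 4 over the layers gives (4.1) and (4.2). □

## B Proof of Theorem 2 and Corollary 1

*Incentives and feasibility.* Price taking is obviously dominant in an ascending auction. In the other branch, a sampled user's outcome is fixed. Every other user acts in at most one run of the lower level, whose link prices are set before she acts. So Theorem 1 applies to her.

The maximal rates ensure feasibility on unshared links and in the auction. A group is processed only when $f_l\le c_l/2$ on all shared links, and it adds at most $c_l/\beta\le c_l/2$. So (2.1) always holds.

*Welfare.* Write $Q=\mathrm{OPT}_\beta$ and assume $Q>0$. If some $U_r(b_r)\ge Q/16$, the auction alone contributes at least $Q/32$. Suppose from now on that this is not so.

Fix an allocation attaining $Q$. The utility of the sampled users in it has mean $Q/2$ and variance at most $Q^2/64$. By Chebyshev's inequality, it lies in $[Q/4,3Q/4]$ with probability at least $3/4$. Condition on such a sample, and let $x^*$ be the restriction of the allocation to the unsampled users. Then

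$$W(x^*)\ge\frac Q4,\qquad\frac Q{128\gamma}\le Z\le\frac Q{32\gamma}.$$

Let $E$ be the event that some shared link ends with $f_l>c_l/2$. We write $x_m$ for the part of an allocation $x$ that belongs to group $m$.

**Case 1:** $\Pr[E]\le1/4$. Each group is among the first $\lceil|M|/2\rceil$ with probability at least $1/2$. It is therefore processed with probability at least $1/4$.

At every turn, the current prices satisfy

$$\sum_m\lambda(x^*_m)\le\sum_l\lambda_lc_l=Z.$$

The next group is uniform among at least $\lceil|M|/2\rceil$ remaining groups. So the expected sum of $\lambda(x^*_m)$ over the processed groups, each at the prices it faces, is at most $Z$. Summing (4.2) over the turns gives

$$\mathbb E\,W(x)\ge\frac{W(x^*)}4-\gamma Z\ge\frac Q{32}.$$

**Case 2:** $\Pr[E]>1/4$. Suppose that group $m$ adds $y_l\le c_l/\beta$ to each shared link $l$. Since $e^a-1\le2a$ on $[0,1]$, the quantity $\ln\sum_lw_l$ increases by at most

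$$\frac{2\beta\sum_lw_ly_l/c_l}{\sum_lw_l}=\frac{2\beta}Z\,\lambda(x_m).$$

This quantity starts at $\ln N\le\beta/4$, and on $E$ it ends above $\beta/2$. So $\sum_m\lambda(x_m)\ge Z/8$ on $E$, again with each group at the prices it faces. Summing (4.1) over the turns gives

$$\mathbb E\,W(x)\ge\frac19\cdot\frac14\cdot\frac Z8\ge\frac Q{36864\,\gamma}.$$

The second branch and a suitable sample occur together with probability at least $3/8$. In all cases, therefore, $\mathbb E\,W(x)\ge Q/(98304\,\gamma)\ge2^{-41}Q$. □

*Proof of Corollary 1.* Let $s_1=\min_lc_l/(2\beta|M|)$ and $s_k=2^{k-1}s_1$, with $s_K\ge\max_lc_l$.

Multiply the given optimal allocation by $\alpha=\min\{1,B/\beta\}$, and call the result $x'$. It gives each group at most $c_l/\beta$ on every shared link. By Assumption 1, $W(x')\ge\alpha\,\mathrm{OPT}$.

Let $x''_r$ be the largest admissible rate not exceeding $\max\{s_1,x'_r/2\}$. Then $x'/4\le x''\le b$. The load of $x''$ on any link $l$ is at most $c_l/2+|M|s_1\le c_l$. Hence

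$$\mathrm{OPT}_\beta\ge W(x'')\ge\frac{\alpha}{4}\,\mathrm{OPT},$$

and Theorem 2 completes the proof. □
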